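\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf How heavy is a worst case?\\ The lognormal threshold for $F$-divergence balls}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\begin{quote}
A divergence ball can contain power laws although its worst case, the model which maximizes expected loss, has all moments. We ask how far a better divergence can change this. We allow every $F$-divergence whose generator is smooth, strictly convex, superlinear and finite at zero, and whose worst-case expectation $V(\kappa)$ at radius $\kappa$ is finite. Around a Weibull model, a worst case with an infinite moment can occur at one radius at most. Around a lognormal model with volatility $\sigma$, every worst case has moment index $1+\sigma^{-2}\log(V'(\kappa)/V'(\infty))$, whatever the divergence. It is a power law exactly when $F(y)$ is asymptotic to a multiple of $y\exp(\sigma\sqrt{2\log y})$. Among reference densities with finite mean which are eventually positive and continuous, we characterize those for which some divergence yields power law worst cases at all radii.
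\end{quote}

\vspace{0.5cm}

\section{Introduction}

A risk manager who distrusts a model can report the largest expected loss over a ball of alternative models around it, see \citet{HS}. This calculation has two outputs. One is a number, the worst-case expectation. The other is the model which attains it. That model serves as a stress scenario, and it reveals which kind of misspecification drives the number.

For moderately heavy-tailed reference models, \citet{KSS15}, henceforth KSS, show that relative entropy gives infinite worst-case expectations while polynomial divergences exclude all power laws from the ball. They construct $F$-divergences, indexed by a moment order $\theta>1$, which avoid both defects. They also observe that the power laws in their balls are not the maximizers. By their Proposition 5.3, a lognormal reference model has a worst case of lognormal type, and a Weibull model has one of Weibull type.

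The question of this paper is whether that is a feature of their construction or a limit of the method. We consider all $F$-divergences which satisfy the standing assumptions of KSS and have a finite worst-case expectation $V(\kappa)$ at radius $\kappa$. Reference models have a finite mean and a density $f$ which is eventually positive and continuous. The two running examples of KSS turn out to behave in opposite ways.

The first contribution is a set of limits which hold for all these divergences at once. Around a Weibull model, a worst case with an infinite moment can occur at one radius at most. If it does occur, then no larger ball has a maximizer. We find the exact condition on the reference tail under which this obstruction holds, and we show that the exceptional radius can be realized. Around a lognormal model with volatility $\sigma$, the supremum of the orders of the finite moments of a worst case is
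\begin{equation}\label{intro}
m(\kappa)=1+\frac1{\sigma^2}\log\frac{V'(\kappa)}{V'(\infty)},
\qquad\text{where}\quad V'(\infty)=\lim_{\kappa\to\infty}\frac{V(\kappa)}{\kappa}.
\end{equation}
The divergence enters only through $V$. In particular, the worst case has an infinite moment if and only if the worst-case expectation grows linearly in the radius.

The second contribution is a characterization of power law worst cases. If one divergence produces power laws at two radii, then $-\log f(x)/(\log x)^2$ has a finite limit. Thus the reference tail is at least as heavy as a lognormal one, and it is of lognormal order if the two exponents differ. We give a necessary and sufficient condition on $f$ for the existence of a divergence with power law worst cases at all radii. Lognormal models satisfy it, and for them the growth of the generator is unique up to a constant factor. It is that of the KSS family at the excluded endpoint $\theta=1$. This endpoint has an asymptotically Pareto worst case at every radius, and each index in $(1,\infty)$ occurs exactly once.

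Earlier work mainly concerns the contents of a ball and the value of the worst-case problem. \citet{KSS19} show that no single $F$-divergence suits all reference models. Further tailored divergences are constructed by \citet{KSS21}, \citet{FW} and \citet{JLHB}. \citet{BHM}, \citet{BAE} and \citet{Deo} find the asymptotics of worst-case tail probabilities or tail risk measures for R\'enyi divergences or regularly varying generators. There, a separate problem is solved at each threshold, so the result describes an envelope of the ball rather than one maximizer. The closest results on the maximizer, besides those of KSS, are due to \citet{BC} and \citet{CB}. They establish its form and the existence of a critical radius, and we start from their description. Our asymptotic arguments use ideas from the theory of regular variation of Karamata and de Haan, see \citet{BGT}. However, we assume no regular variation of the generator. To our knowledge, the threshold, formula \eqref{intro} and the characterizations are new.

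Section \ref{concepts} fixes the setting. Section \ref{limits} contains the limits which apply to every divergence, and Section \ref{power} characterizes power law worst cases. Section \ref{appl} works out the lognormal case and relates the tail of the maximizer to truncation errors. Section \ref{concl} concludes. The proofs are collected in the Appendix.

\section{Concepts and Notation}\label{concepts}

\subsection{The Problem}

A loss $X\ge0$ has reference distribution $\nu$ with density $f$. Throughout, $f$ is positive and continuous for large $x$, and $\nu$ has a finite mean. We write $E$ for the expectation under $\nu$ and set
\[
S(x)=\int_x^\infty f(y)\,dy,\quad T(x)=\int_x^\infty yf(y)\,dy,\quad
\Lambda=-\log S,\quad \varphi=-\log f.
\]
For a divergence $D_F$ and a radius $\kappa\geq0$, let
\begin{equation}\label{wc}
V(\kappa)=\sup\{E_\eta[X]:D_F(\eta|\nu)\le\kappa\}.
\end{equation}
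If $\kappa>0$ and $V(\kappa)<\infty$, a \emph{worst case} at radius $\kappa$ is a distribution $\eta_\kappa$ which attains this supremum. Its density is denoted by $g_\kappa$.

\subsection{Divergences and Their Worst Cases}

A \emph{generator} is a continuous, strictly convex function $F:[0,\infty)\to\mathbb R$ which is continuously differentiable on $(0,\infty)$ and satisfies $F(1)=0$ and $F(y)/y\to\infty$. These are the standing assumptions of KSS. We set $D_F(\eta|\nu)=E[F(d\eta/d\nu)]$ if $\eta\ll\nu$, and $D_F(\eta|\nu)=\infty$ otherwise. The function $V$ is concave, so it is finite either at all positive radii or at none. In the first case we call $F$ \emph{admissible} for $\nu$.

Subtracting a multiple of $y-1$ from $F$ does not change $D_F$, so we may assume $F'(1)=0$. Let $G$ be the inverse of $F'$, extended by zero to the left of its domain. Then $G$ is continuous on $\mathbb R$ and strictly increasing where it is positive, with $G(-\infty)=0$, $G(0)=1$ and $G(\infty)=\infty$. Define
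\[
\lambda^*=\sup\{\lambda\ge0:E[XG(\lambda X)]<\infty\}.
\]
The following lemma is essentially contained in \citet{BC} and \citet{CB}. We include a proof of the version we need.

\begin{lemma}\label{basic}
A generator is admissible if and only if $\lambda^*>0$. Any probability density with finite mean of the form
\begin{equation}\label{form}
G(\alpha+\lambda x)f(x),\qquad \alpha\in\mathbb R,\ \lambda>0,
\end{equation}
is a worst case at some radius. For an admissible generator, there is a critical radius $\kappa^*\in(0,\infty]$ such that the following holds.
\begin{itemize}
\item[(i)] A worst case exists for all $\kappa\in(0,\kappa^*)$ and for no $\kappa>\kappa^*$.
\item[(ii)] If a worst case exists at $\kappa$, it is unique, $V$ is differentiable at $\kappa$, and $g_\kappa$ has the form \eqref{form} with $\lambda=1/V'(\kappa)$.
\item[(iii)] The map $\kappa\mapsto\lambda$ is an increasing bijection from $(0,\kappa^*)$ onto $(0,\lambda^*)$. A worst case at $\kappa^*$ has $\lambda=\lambda^*$. Moreover, $V'(\infty)=1/\lambda^*$.
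\item[(iv)] We have $\kappa^*=\infty$ if $\lambda^*=\infty$, or if $G(\alpha+\lambda^*x)f(x)$ has finite mass and infinite first moment for every $\alpha$.
\end{itemize}
\end{lemma}

We always use the version \eqref{form} of $g_\kappa$ and call $\lambda$ its \emph{multiplier}.

\subsection{Classes of Tails}

We use two notions of a fat tail. The weaker one is that the \emph{moment index} $\sup\{q\geq0:E_\eta[X^q]<\infty\}$ is finite. We denote the moment index of $\eta_\kappa$ by $m(\kappa)$. The stronger one is that $\eta$ is a \emph{power law with index $m$}, meaning that its density is $x^{-m-1+o(1)}$ as $x\to\infty$. This is class (iii) of KSS. The moment index of such a law is $m$.

Reference models are classified by the response of their tail to a change of scale. We say that a function $h$ has \emph{dilation rate} $\beta\in[0,\infty]$ if
\begin{equation}\label{rate}
\lim_{x\to\infty}\frac{h(cx)-h(x)}{\log x}=\beta\log c\qquad\text{for all }c>1.
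\end{equation}
For finite $\beta$, the relation extends to all $c>0$.\footnote{It is then de Haan's condition with auxiliary function $\log x$, see \citet[Chapter 3]{BGT}.}

For Weibull, exponential and one-sided Gaussian models, both $\Lambda$ and $\varphi$ have dilation rate $\infty$. For Pareto models both have rate $0$. A generalized lognormal model has a density proportional to $x^{-1}\exp(-|\log x-\mu|^r/(r\sigma^r))$ with $r>1$, so that
\[
\Lambda(x)=\frac{|\log x-\mu|^r}{r\sigma^r}+O(\log\log x).
\]
Both rates are $0$ for $r<2$ and $\infty$ for $r>2$. For the lognormal model, $r=2$, they equal $1/\sigma^2$. Hence all three regimes occur within the moderately heavy-tailed class (ii) of KSS.

\section{How heavy is a worst case: Limits for every divergence}\label{limits}

The results of this section rest on one observation. By \eqref{form}, the likelihood ratios of worst cases at different radii are affine reparametrizations of each other. An increasing likelihood ratio cannot exceed $1/S$. The existence of a worst case in a larger ball therefore forces
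\[
g_\kappa(x)\le \frac{f(x)}{S(x/c)}\qquad\text{for some $c>1$ and all large $x$.}
\]
The dilation rate decides whether this bound leaves room for a fat tail.

\subsection{Tails Lighter than Lognormal}

\begin{proposition}\label{light}
The following are equivalent.
\begin{itemize}
\item[(a)] For every admissible generator and every $\kappa\in(0,\kappa^*)$, the worst case has moments of all orders.
\item[(b)] $\Lambda$ has dilation rate $\infty$.
\end{itemize}
\end{proposition}

Under (b), only the critical radius is left as a candidate for a fat tail. This exception cannot be removed.

\begin{proposition}\label{edge}
Let $m>1$ and $\kappa_0>0$. Suppose that $x^{m+1}f(x)$ is eventually strictly decreasing with limit zero. Then there is an admissible generator with $g_{\kappa_0}(x)=Kx^{-m-1}$ for some $K>0$ and all large $x$. If $\Lambda$ has dilation rate $\infty$, every such generator has $\kappa^*=\kappa_0$.
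\end{proposition}

A ball around a Weibull model can thus have a worst case with an exact Pareto tail. In that event no larger ball has a worst case. The next result shows that in every smaller ball the worst case is again of Weibull type, with the original shape parameter.

\begin{proposition}\label{weibull}
Suppose that $\Lambda(cx)/\Lambda(x)\to c^k$ for some $k>0$ and all $c>0$. For every admissible generator and every radius at which a worst case exists,
\[
\liminf_{x\to\infty}\frac{-\log\eta_\kappa(X>x)}{\Lambda(x)}
=1-\left(\frac{V'(\infty)}{V'(\kappa)}\right)^k.
\]
The right-hand side is positive for $\kappa<\kappa^*$.
\end{proposition}

\subsection{Lognormal and Heavier Tails}

\begin{proposition}\label{law}
Suppose that $\Lambda$ has a finite dilation rate $\beta$, and let $F$ be admissible.
\begin{itemize}
\item[(i)] If $\beta>0$, then at every radius at which a worst case exists,
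\[
m(\kappa)=1+\beta\log\frac{V'(\kappa)}{V'(\infty)}.
\]
The right-hand side is read as $\infty$ if $V'(\infty)=0$.
\item[(ii)] If $\beta=0$, then all worst cases have the same moment index.
\end{itemize}
\end{proposition}

Formula \eqref{intro} is the case $\beta=1/\sigma^2$.\footnote{The hypothesis is unaffected if $S$ is multiplied by $x^{o(1)}$. It therefore covers sums of lognormal losses with a nondegenerate Gaussian copula. By \citet{AR}, their tail is asymptotic to a multiple of the heaviest marginal tail.} The formula also determines how the tail thins out as the ball shrinks.

\begin{corollary}\label{small}
In the setting of Proposition \ref{law}(i), suppose that $F''(1)$ exists and is positive. Then either all worst cases have moments of all orders, or
\[
m(\kappa)=\frac\beta2\log\frac1\kappa+O(1)\qquad\text{as }\kappa\downarrow0.
\]
\end{corollary}

\subsection{Discussion}

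Proposition 3.1 of KSS says that shrinking a ball does not remove any heavy tail behavior from it. Corollary \ref{small} shows that maximizers behave differently. Around a lognormal model, the number of their finite moments grows at least logarithmically as the radius shrinks, and the leading constant does not depend on the divergence.

There is a further obstruction if the ball is required to control a moment beyond the mean. This is the purpose of the parameter $\theta$ in KSS.

\begin{proposition}\label{theta}
Let $\theta>1$, and let $F$ be a generator for which $E_\eta[X^\theta]$ is bounded on a ball of positive radius. Then $F$ is admissible, $\kappa^*=\infty$, and for every $\kappa>0$ there is $C>0$ with
\[
\log\frac{g_\kappa(x)}{f(x)}\le\Lambda(Cx^{1/\theta})\qquad\text{for all large }x.
\]
\end{proposition}

The bound is of order $x^{k/\theta}$ for a Weibull model with shape $k$. For a lognormal model it is asymptotic to $(\log x)^2/(2\sigma^2\theta^2)$. These are the rates in Proposition 5.3 of KSS. At this level of precision, no divergence which controls the $\theta$-th moment has heavier worst cases than theirs.

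\section{How heavy is a worst case: Characterization of power laws}\label{power}

We now ask which reference models and divergences can produce power laws. Here the regularity of the reference tail is a conclusion. We assume only the conditions of Section \ref{concepts}.

\begin{proposition}\label{two}
Suppose that an admissible generator has power law worst cases with indices $m_1$ and $m_2$ at radii $\kappa_1<\kappa_2$. Then $m_1\ge m_2$ and
\[
\lim_{x\to\infty}\frac{\varphi(x)}{(\log x)^2}=\frac\beta2,
\qquad\text{where}\quad
\beta=\frac{m_1-m_2}{\log\big(V'(\kappa_1)/V'(\kappa_2)\big)}.
\]
\end{proposition}

Two different exponents thus force a lognormal tail on the logarithmic scale. Together with the slopes of $V$, they identify its volatility. The next proposition is our main characterization.

\begin{proposition}\label{main}
The following are equivalent.
\begin{itemize}
\item[(a)] For some admissible generator, the worst case exists and is a power law at every radius $\kappa>0$.
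\item[(b)] For some admissible generator, the worst case exists and is a power law at uncountably many radii.
\item[(c)] $\varphi$ has a finite dilation rate $\beta$, and
\begin{equation}\label{tailcond}
T(x)\le x^{2+o(1)}f(x).
\end{equation}
\end{itemize}
If $\beta>0$, then \eqref{tailcond} follows from the first condition in (c). If (c) holds with $\beta=0$, then the indices in (a) can all be made equal to any $m>1$ for which $x^{m+1}f(x)$ is eventually strictly decreasing with limit zero.
\end{proposition}

Condition \eqref{tailcond} holds whenever $x^pf(x)$ is eventually decreasing for some $p>2$. Generalized lognormal models therefore satisfy (a) exactly for $r\le2$. For $r<2$, any index $m>1$ can be prescribed. In (b), ``uncountably many'' cannot be weakened to ``infinitely many''. A counterexample follows the proof.

When $\beta>0$, there is essentially no freedom in the growth of the generator. For large $y$, define the quantile $Q(y)$ by $S(Q(y))=1/y$.

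\begin{proposition}\label{unique}
Suppose that $\varphi$ has dilation rate $\beta\in(0,\infty)$. For a generator $F$, the following are equivalent.
\begin{itemize}
\item[(a)] $F$ is admissible and at least one of its worst cases is a power law.
\item[(b)] $F$ is admissible and all of its worst cases are power laws.
\item[(c)] $F(y)\sim C\,y\,Q(y)$ as $y\to\infty$, for some $C>0$.
\end{itemize}
In this case $m(\kappa)=\beta\log(CV'(\kappa))$ whenever a worst case exists at $\kappa$.
\end{proposition}

\section{Application to lognormal risks}\label{appl}

Let $\log X$ be normal with mean $\mu$ and variance $\sigma^2$. The upper $1/y$-quantile of the standard normal distribution is $\sqrt{2\log y}+o(1)$. Hence $Q(y)\sim\exp(\mu+\sigma\sqrt{2\log y})$. By Proposition \ref{unique}, power law worst cases occur if and only if
\[
F(y)\sim a\,y\exp\big(\sigma\sqrt{2\log y}\big)\qquad\text{for some }a>0.
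\]
The generators which KSS propose for this model equal $y\log y$ up to a point $\bar y$ and
\begin{equation}\label{kss}
a\,y\exp\big(\theta\sigma\sqrt{2\log y}\big)+b
\end{equation}
beyond it. The constants $a>0$ and $b$ make the junction continuously differentiable, and $\theta>1$. For $\bar y\geq\sqrt e$, the same recipe defines a generator for every $\theta>0$.\footnote{With $z=\sqrt{2\log y}$, the derivative of \eqref{kss} is $ae^{\theta\sigma z}(1+\theta\sigma/z)$. This is strictly increasing for $z\ge1$.}

\begin{proposition}\label{explicit}
Let $\nu$ be lognormal, and let $F$ be a generator which equals \eqref{kss} for large $y$, with $a,\theta>0$. If $\theta<1$, then $F$ is not admissible. If $\theta>1$, then it is admissible and all worst cases have moments of all orders. If $\theta=1$, then it is admissible, a worst case exists at every radius, and
\[
g_\kappa(x)\sim K_\kappa\,x^{-m(\kappa)-1},\qquad
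m(\kappa)=\frac{\log(aV'(\kappa))-\mu}{\sigma^2},
\]
with $K_\kappa>0$. The map $\kappa\mapsto m(\kappa)$ is then a decreasing bijection from $(0,\infty)$ onto $(1,\infty)$.
\end{proposition}

At $\theta=1$, choosing a radius is therefore the same as choosing the Pareto index of the stress scenario. The effect is sensitive to the volatility. If the generator is built for $\sigma$ and the reference model has volatility $\sigma'$, the proposition applies with $\theta=\sigma/\sigma'$. A larger volatility makes the worst-case expectation infinite, and a smaller one removes the fat tail.

\subsection{Truncation}

The far tail of a maximizer can be altered with little effect on the expected loss. Nevertheless it has a meaning in terms of values alone. Let $V_M(\kappa)$ be the supremum in \eqref{wc} over those members of the ball which are concentrated on $[0,M]$. The following bounds hold for every reference model of Section \ref{concepts}.

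\begin{proposition}\label{trunc}
Let $F$ be admissible and $0<\kappa_1<\kappa<\kappa^*$. There are $K_1,K_2>0$ such that, for all large $M$,
\[
K_1E_{\eta_{\kappa_1}}[X;X>M]\le V(\kappa)-V_M(\kappa)\le K_2E_{\eta_\kappa}[X;X>M].
\]
\end{proposition}

For the lognormal model with $\theta=1$, letting $\kappa_1\uparrow\kappa$ gives
\[
V(\kappa)-V_M(\kappa)=M^{1-m(\kappa)+o(1)}.
\]
For a Weibull model, the truncation error decays faster than any power of $M$, for every admissible generator and every $\kappa<\kappa^*$.

\section{Conclusion}\label{concl}

Admitting power laws into a ball is much easier than making them the worst case. Within the class of divergences studied by KSS, the lognormal tail marks the boundary. For Weibull models, a fat-tailed worst case is confined to a single radius. For lognormal models, power laws are attainable at all radii, but the growth of the generator and the index are then dictated. For generalized lognormal models with $r<2$, any index above one is attainable, and it cannot vary with the radius.

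These limits concern the level sets of one fixed divergence. They need not hold for other nested families of uncertainty sets. For example, if $\mathcal B$ is the ball from Proposition \ref{edge}, then $(1-w)\nu+w\mathcal B$ has a power law maximizer for every $w\in(0,1]$. Whether such families can be given a statistical justification comparable to that of divergence balls is a question we leave open.

\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{concepts}}

With $F'(1)=0$ we have $F\ge0$. The convex conjugate of $F$ is
\[
F^*(u)=\sup_{y\ge0}\,(uy-F(y))=uG(u)-F(G(u))=\int_0^uG(v)\,dv,
\]
and the supremum is attained only at $y=G(u)$. Hence
\begin{equation}\label{FG}
0\le F(G(u))\le uG(u)\ \text{ for }u\ge0,\qquad 0\le F(G(u))\le F(0)\ \text{ for }u\le0.
\end{equation}
We identify a distribution with its likelihood ratio $L=d\eta/d\nu$.

\pf{Lemma \ref{basic}}
If $V$ is finite, it is strictly increasing. Indeed, let $\kappa<\kappa'$ and $M>V(\kappa)$. The distribution $\nu(\,\cdot\,|X>M)$ has finite divergence. Mixing it with a small fixed weight $w$ into the members of the ball of radius $\kappa$ gives $V(\kappa')\ge(1-w)V(\kappa)+wM$.

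\emph{Step 1: Sufficiency of \eqref{form}.} Let $L=G(\alpha+\lambda X)$ satisfy $E[L]=1$ and $E[XL]<\infty$. Then $\kappa=E[F(L)]$ is finite by \eqref{FG}, and positive since $L$ is not constant. For any likelihood ratio $L'$ with finite divergence,
\[
(\alpha+\lambda X)L'-F(L')\le(\alpha+\lambda X)L-F(L),
\]
with equality only where $L'=L$. Taking expectations gives
\[
\lambda E[XL']-E[F(L')]\le\lambda E[XL]-\kappa.
\]
So $V$ is finite, $L$ is the unique worst case at $\kappa$, and $1/\lambda$ is a supergradient of $V$ at $\kappa$.

\emph{Step 2: Necessity of \eqref{form}.} Let $L$ be a worst case at $\kappa$, and let $1/\lambda>0$ be any supergradient of $V$ at $\kappa$. Then $L$ maximizes $\lambda E[XL']-E[F(L')]$ over all $L'$ with finite divergence. Put $W=F'(L)-\lambda X$, where $F'(0)$ means $F'(0+)$.

Suppose that for some real $t$ both $\{L>0,W>t\}$ and $\{W<t\}$ have positive probability. Then there are $h>0$ and respective subsets $A$ and $B$, of equal positive probability, on which $X$ and $L$ are bounded and
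\[
L>h,\quad F'(L-h)-\lambda X>t\ \text{ on }A,\qquad F'(L+h)-\lambda X<t\ \text{ on }B.
\]
By convexity, $L-h1_A+h1_B$ has a strictly larger objective, a contradiction. Thus $W$ equals a constant $\alpha$ on $\{L>0\}$ and is at least $\alpha$ elsewhere. This says that $L=G(\alpha+\lambda X)$.

Since $L$ determines $\lambda$, the supergradient is unique. Together with Step 1 this proves (ii). For $\lambda'<\lambda$ we have $G(\lambda'x)\le G(\alpha+\lambda x)$ for large $x$, so $\lambda\le\lambda^*$.

\emph{Step 3: Multipliers below $\lambda^*$.} Let $0<\lambda<\lambda^*$. Comparison with a slightly larger multiplier shows that $E[XG(\alpha+\lambda X)]<\infty$ for all $\alpha$. Hence $E[G(\alpha+\lambda X)]$ is finite and jointly continuous, and it increases strictly from $0$ to $\infty$ in $\alpha$. It equals one at a unique point $\alpha(\lambda)$. This point depends continuously on $\lambda$ and tends to $0$ as $\lambda\downarrow0$.

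By Steps 1 and 2, $F$ is admissible and we obtain a worst case at a radius $\kappa(\lambda)$ with $V'(\kappa(\lambda))=1/\lambda$. The function $\kappa(\lambda)$ is strictly increasing because $V$ is concave. By \eqref{FG} and dominated convergence, it is continuous with $\kappa(0+)=0$. Its range is therefore an interval $(0,\kappa^*)$, which defines $\kappa^*$.

\emph{Step 4: The slope at infinity.} Let $V$ be finite. Then $V'(\infty)<\infty$ by concavity. Take $0<\lambda'<\lambda<1/V'(\infty)$, so that $V(\kappa)\le K+\kappa/\lambda$ for some $K$ and all $\kappa$. Suppose that $E[XG(\lambda'X)]=\infty$. Given $M$ with $S(M)\le1/2$, choose $N$ such that
\[
Z=G(\lambda'X)1_{\{M<X\le N\}}\quad\text{satisfies}\quad E[XZ]=M/2.
\]
Then $E[Z]\le1/2$, so $Z+v1_{\{X\le M\}}$ is a likelihood ratio for some $v\in[1/2,2]$. By \eqref{FG}, its divergence is at most $\lambda'M/2+\max_{[0,2]}F$. Hence
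\[
M/2\le K+\big(\lambda'M/2+\max\nolimits_{[0,2]}F\big)/\lambda,
\]
which is false for large $M$. We conclude that $\lambda^*\ge1/V'(\infty)>0$. Step 3 gives $V'(\infty)\le1/\lambda$ for all $\lambda<\lambda^*$, so $V'(\infty)=1/\lambda^*$.

\emph{Step 5: The critical radius.} If $\kappa^*<\infty$, then $1/\lambda\ge V(\kappa^*+1)-V(\kappa^*)>0$ for all $\lambda<\lambda^*$. So $\lambda^*=\infty$ implies $\kappa^*=\infty$.

Now let $\lambda^*<\infty$, and suppose that $E[G(\alpha+\lambda^*X)]\le1$ for some $\alpha$. Then $\alpha(\lambda)\ge\alpha$ for all $\lambda<\lambda^*$, and monotone convergence gives
\begin{equation}\label{crit}
\sup_{\kappa<\kappa^*}V(\kappa)\ge E[XG(\alpha+\lambda^*X)].
\end{equation}
Under the second hypothesis in (iv), such an $\alpha$ exists by dominated convergence. The right-hand side of \eqref{crit} is then infinite, so $\kappa^*=\infty$.

Finally, consider a worst case at some $\kappa\ge\kappa^*$. As $V$ is strictly increasing, it differs from all those in Step 3. Its multiplier is therefore $\lambda^*$. Then \eqref{crit} gives $V(\kappa^*)\ge V(\kappa)$, so $\kappa=\kappa^*$.
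\epf

We record three elementary facts for later use.

\begin{lemma}\label{tools}\
\begin{itemize}
\item[(i)] If $H\ge0$ is nondecreasing and $E[H(X)]<\infty$, then $H(x)\le1/S(x)$ for large $x$.
\item[(ii)] Let $h$ be eventually nondecreasing and $\beta\in[0,\infty)$. For a map $B$ with $B(x)/x\to c\in(0,\infty)$, consider the relation
\begin{equation}\label{affine}
h(B(x))-h(x)=(\beta\log c+o(1))\log x.
\end{equation}
If it holds for a family of maps whose limits $c$ are dense in $(0,\infty)$, then it holds for all such maps.
\item[(iii)] If $\tilde G$ is continuous, strictly increasing and unbounded on some half-line $[u_0,\infty)$, then there is a generator with $G(u)=\tilde G(u)$ for large $u$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{tools}}
For (i), note that $H(x)S(x)\le E[H(X);X>x]\to0$. For (ii), any $B$ lies eventually between two members of the family whose limits are arbitrarily close to $c$, and $h$ is monotone. For (iii), increase $u_0$ so that $u_0>0$ and $\tilde G(u_0)>1$. Let $G(u)=e^u$ for $u\le0$, interpolate linearly on $[0,u_0]$, and put $F(y)=\int_1^yG^{-1}(v)\,dv$.
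\epf

\subsection{Proofs of Section \ref{limits}}

\pf{Proposition \ref{light}}
Assume (b), and let $L(x)=G(\alpha+\lambda x)$ with $\lambda<\lambda^*$. Choose $c>1$ and $\lambda'$ with $c^2\lambda<\lambda'<\lambda^*$. By Lemma \ref{tools}(i),
\[
L(c^2x)\le G(\lambda'x)\le1/S(x)\qquad\text{for large }x.
\]
For $q>0$ and large $n$, it follows that
\[
E[X^qL(X);c^n<X\le c^{n+1}]\le c^{(n+1)q}\,\frac{S(c^n)}{S(c^{n-1})}.
\]
By (b), the last ratio decays faster than any geometric sequence. Summing over $n$ proves (a).

Now suppose that (b) fails. Then there are $c>1$, $p>0$ and $x_n\ge4^n$ with $S(c^2x_n)\ge x_n^{-p}S(x_n)$. Since $xS(x)\le T(x)$,
\begin{equation}\label{Tn}
T(x_n)\le c^2x_nS(x_n)+T(c^2x_n)\le2x_n^p\,T(c^2x_n).
\end{equation}
Let $h_n$ be the continuous function which is zero up to $x_n$, linear on $[x_n,cx_n]$, and one afterwards. Apply Lemma \ref{tools}(iii) to
\[
\tilde G(u)=T(u)^{-1/2}+\sum_{n\ge1}2^{-n}\frac{h_n(u)}{T(x_n)},
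\]
where the sum is locally finite. We have $E[X\tilde G(X)]\le2T(0)^{1/2}+1$, so $\lambda^*\ge1$.

Take the worst case with a multiplier $\lambda\in(1/c,1)$. Its radius $\kappa$ is below $\kappa^*$. For large $n$, we have $\alpha+\lambda x\ge cx_n$ whenever $x\ge c^2x_n$. By \eqref{Tn},
\[
E_{\eta_\kappa}[X^{p+2}]\ge2^{-n}x_n^{p+1}\frac{T(c^2x_n)}{T(x_n)}\ge2^{-n-1}x_n\longrightarrow\infty.
\]
So (a) fails.
\epf

\pf{Proposition \ref{edge}}
Choose an increasing homeomorphism $L:\mathbb R\to(0,\infty)$ which equals $e^x$ near $-\infty$ and $x^{-m-1}/f(x)$ near $+\infty$. Multiply it by a constant so that $E[L(X)]=1$. Let $L(x_0)=1$, and put $G(u)=L(x_0+u)$ and $F(y)=\int_1^yG^{-1}(v)\,dv$. This is a generator, because $G^{-1}(v)-\log v$ is constant near zero.

The density $Lf$ has the form \eqref{form} and a finite mean. By Lemma \ref{basic}, it is a worst case at some radius. Multiplying $F$ by a positive constant turns this radius into $\kappa_0$. The last claim follows from Proposition \ref{light} and Lemma \ref{basic}(i).
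\epf

\pf{Proposition \ref{weibull}}
Let $d=\limsup_{u\to\infty}\log G(u)/\Lambda(u)\in[0,\infty]$. Fix $\alpha\in\mathbb R$ and $\lambda>0$, and let $\eta$ be the possibly infinite measure with density \eqref{form}. Since $\Lambda$ is monotone, $\Lambda(\alpha+\lambda x)/\Lambda(x)\to\lambda^k$. Hence
\[
\limsup_{x\to\infty}\frac{\log G(\alpha+\lambda x)}{\Lambda(x)}=d\lambda^k.
\]
The bound $\eta(X>x)\ge G(\alpha+\lambda x)S(x)$ shows that $\eta$ is infinite if $d\lambda^k>1$. It also shows that the lower limit in the proposition is at most $1-d\lambda^k$.

If $d\lambda^k<d'<1$, then for large $x$
\[
\eta(X>x)\le\int_x^\infty S(y)^{-d'}f(y)\,dy=\frac{S(x)^{1-d'}}{1-d'}.
\]
In this case the lower limit equals $1-d\lambda^k$. Moreover, the first moment is finite, since the hypothesis implies $\Lambda(x)/\log x\to\infty$. Therefore $\lambda^*=d^{-1/k}$. If $d\lambda^k=1$ and $\eta$ is a probability measure, the lower limit is nonnegative and hence zero. Finally, Lemma \ref{basic} gives $d\lambda^k=(V'(\infty)/V'(\kappa))^k$, which is below one for $\kappa<\kappa^*$.
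\epf

\pf{Proposition \ref{law}}
For an arbitrary generator, define
\begin{equation}\label{bF}
b_F=\liminf_{u\to\infty}\frac{\Lambda(u)-\log G(u)}{\log u}\in[-\infty,\infty].
\end{equation}
Fix $\alpha\in\mathbb R$ and $\lambda>0$, and let $L(x)=G(\alpha+\lambda x)$. Lemma \ref{tools}(ii), applied to $\Lambda$, gives
\[
\liminf_{x\to\infty}\frac{-\log(L(x)S(x))}{\log x}=b_F-\beta\log\lambda.
\]
We claim that, for $q>0$,
\begin{equation}\label{moments}
E[X^qL(X)]\ \begin{cases}<\infty&\text{if }q<b_F-\beta\log\lambda,\\ =\infty&\text{if }q>b_F-\beta\log\lambda.\end{cases}
\end{equation}
In the second case, the lower bound $x^qL(x)S(x)$ for the expectation is unbounded in $x$. In the first case, choose $q'$ and $c>1$ with $q+\beta\log c<q'<b_F-\beta\log\lambda$. Then
\[
E[X^qL(X);c^{n-1}<X\le c^n]\le c^{nq}L(c^n)S(c^n)\frac{S(c^{n-1})}{S(c^n)}
\le c^{n(q-q'+\beta\log c+o(1))},
\]
which is summable. This proves \eqref{moments}.

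A worst case has a finite mean, so \eqref{moments} gives $m(\kappa)=b_F-\beta\log\lambda\ge1$. This proves (ii). If $\beta>0$, then \eqref{moments} with $q=1$ and $\alpha=0$ gives $\lambda^*=\exp((b_F-1)/\beta)$. Thus $m(\kappa)=1+\beta\log(\lambda^*/\lambda)$, and (i) follows from Lemma \ref{basic}.
\epf

\pf{Corollary \ref{small}}
By Proposition \ref{law}, it suffices to show that $\sqrt\kappa\,V'(\kappa)$ stays between two positive constants for small $\kappa$. Put $U(\kappa)=V(\kappa)-E[X]$.

Since $G$ is differentiable at zero, there is $K$ with $F^*(u)\le u+Ku^2G(u)$ for all $u\ge0$. For $u\ge1$ this is immediate from $F^*(u)\le uG(u)$. Admissibility gives $b_F>-\infty$, so by \eqref{moments} there is $\lambda_0>0$ with $E[X^2G(\lambda_0X)]<\infty$. For $\lambda\le\lambda_0$, the inequality $\lambda XL\le F(L)+F^*(\lambda X)$ yields
\[
U(\kappa)\le\kappa/\lambda+K\lambda E[X^2G(\lambda_0X)].
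\]
Taking $\lambda=\sqrt\kappa$ gives $U(\kappa)\le c_2\sqrt\kappa$ for small $\kappa$.

Next, fix $x_1$ with $0<S(x_1)<1$. The likelihood ratio $1+\varepsilon(1_{\{X>x_1\}}-S(x_1))$ has divergence $O(\varepsilon^2)$ and raises the mean by a positive multiple of $\varepsilon$. So $U(\kappa)\ge c_1\sqrt\kappa$ for small $\kappa$, with $c_1>0$. Choose $N>1$ with $c_1\sqrt N>c_2$. By concavity, for small $\kappa$,
\[
\frac{c_1\sqrt N-c_2}{(N-1)\sqrt\kappa}\le\frac{U(N\kappa)-U(\kappa)}{(N-1)\kappa}\le V'(\kappa)\le\frac{U(\kappa)}\kappa\le\frac{c_2}{\sqrt\kappa}.
\]
\epf

\pf{Proposition \ref{theta}}
The distribution of $X^\theta$ satisfies our standing assumptions, and the bijection $x\mapsto x^\theta$ preserves divergences. By Lemma \ref{basic}, $E[X^\theta G(\lambda_0X^\theta)]<\infty$ for some $\lambda_0>0$. For the original problem this implies $\lambda^*=\infty$, and so $\kappa^*=\infty$. By Lemma \ref{tools}(i), $\log G(\lambda_0x^\theta)\le\Lambda(x)$ for large $x$. Since eventually $G(\alpha+\lambda x)\le G(2\lambda x)$, the claim holds with $C=(2\lambda/\lambda_0)^{1/\theta}$.
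\epf

\subsection{Proofs of Section \ref{power}}

We write $\ell(u)=\log G(u)$ for $u\geq0$.

\pf{Proposition \ref{two}}
Let $g_{\kappa_i}(x)=G(A_i(x))f(x)$ with $A_i(x)=\alpha_i+\lambda_ix$. By Lemma \ref{basic}, $\lambda_1<\lambda_2$. The hypothesis says that
\begin{equation}\label{pl}
\ell(A_i(x))=\varphi(x)-(m_i+1+o(1))\log x.
\end{equation}
The affine map $B=A_2\circ A_1^{-1}$ has slope $e^s$, where $s=\log(V'(\kappa_1)/V'(\kappa_2))>0$. Subtracting the two relations \eqref{pl} gives
\begin{equation}\label{step}
\ell(B(u))-\ell(u)=(m_1-m_2+o(1))\log u=(\beta s+o(1))\log u.
\end{equation}
The left-hand side is eventually positive, so $m_1\ge m_2$.

Take $u_0$ large and set $u_{n+1}=B(u_n)$. Then $\log u_n=ns+O(1)$. Summing \eqref{step} along this sequence gives
\[
\ell(u_n)=(\beta+o(1))s^2n^2/2=(\beta/2+o(1))(\log u_n)^2.
\]
Since $\ell$ is increasing and $\log u_{n+1}\sim\log u_n$, we obtain $\ell(u)/(\log u)^2\to\beta/2$. The claim now follows from \eqref{pl}.
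\epf

The next lemma passes from the density to its tail integrals. Part (i) is a case of the uniform convergence theorem of regular variation, with the classical Baire category proof.

\begin{lemma}\label{reg}
Suppose that $\varphi$ has a finite dilation rate $\beta$.
\begin{itemize}
\item[(i)] The convergence in \eqref{rate} is uniform for $c$ in compact subsets of $(0,\infty)$, and $\varphi(x)=O((\log x)^2)$.
\item[(ii)] If $\beta>0$, then \eqref{tailcond} holds.
\item[(iii)] If \eqref{tailcond} holds, then $S(x)=x^{1+o(1)}f(x)$ and $T(x)=x^{2+o(1)}f(x)$. In particular, $\Lambda$ and $-\log T$ have dilation rate $\beta$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{reg}}
(i) The function $h(t)=\varphi(e^t)-\beta t^2/2$ is eventually continuous, and $h(t+s)-h(t)=o(t)$ for each real $s$. Fix $\varepsilon>0$. For large $n$, the sets
\[
\{s\in[0,1]:|h(t+s)-h(t)|\le\varepsilon t\text{ for all }t\ge n\}
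\]
are closed, and they cover $[0,1]$. By Baire's theorem, one of them contains an interval $[s_0,s_0+\delta]$. Comparing both terms with $h(t-s_0)$ gives
\[
|h(t+s)-h(t)|\le2\varepsilon t\qquad\text{for }s\in[0,\delta],\ t\ge n+1.
\]
Combine this with pointwise convergence at finitely many integer multiples of $\delta$. For large $t$, the bound $3\varepsilon t$ then holds uniformly for $s$ in any given compact set. Summing increments gives $h(t)=o(t^2)$.

(ii) For large $y$ we have $f(2y)\le f(y)/8$. The integral of $yf(y)$ over $[2^jx,2^{j+1}x]$ therefore at least halves when $j$ increases by one. So $T(x)\le2\int_x^{2x}yf(y)\,dy$. By (i), $f(y)\le x^{o(1)}f(x)$ uniformly for $y\in[x,2x]$, which gives \eqref{tailcond}.

(iii) For each $c>1$, part (i) gives
\[
S(x)\ge\int_x^{cx}f(y)\,dy\ge x^{1-\beta\log c+o(1)}f(x).
\]
Letting $c\downarrow1$ yields $S(x)\ge x^{1+o(1)}f(x)$. Combine this with $xS(x)\le T(x)$ and \eqref{tailcond}.
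\epf

\pf{Proposition \ref{main}}
Clearly (a) implies (b).

\emph{Step 1: (b) implies (c).} Different radii have different multipliers. We can therefore choose three power law worst cases whose multipliers make $\log(\lambda_3/\lambda_1)/\log(\lambda_2/\lambda_1)$ irrational. Define $A_i$ and $m_i$ as in \eqref{pl}, and let $\beta=2\lim\varphi(x)/(\log x)^2$. By Proposition \ref{two}, this limit exists in $[0,\infty)$, and
\[
m_1-m_i=\beta\log(\lambda_i/\lambda_1),\qquad i=2,3.
\]
By \eqref{pl}, the maps $A_2\circ A_1^{-1}$ and $A_3\circ A_1^{-1}$ satisfy \eqref{affine} with $h=\ell$.

The increasing affine maps with this property form a group, because $\log B(u)\sim\log u$ for each of them. The slopes in this group are dense in $(0,\infty)$. By Lemma \ref{tools}(ii), \eqref{affine} holds for all increasing affine maps. Using \eqref{pl} again,
\[
\varphi(cx)-\varphi(x)=\ell(A_1(cx))-\ell(A_1(x))+o(\log x)=(\beta\log c+o(1))\log x.
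\]

It remains to prove \eqref{tailcond}. Let $g$ be the first of the three densities. Its mean is finite, so $m_1\ge1$. Since $g/f$ is nondecreasing,
\[
\frac{g(x)}{f(x)}\,T(x)\le\int_x^\infty yg(y)\,dy\le x^{1-m_1+o(1)}.
\]
The last bound follows by integration if $m_1>1$, and from the finiteness of the mean if $m_1=1$. Inserting $g(x)=x^{-m_1-1+o(1)}$ gives \eqref{tailcond}.

\emph{Step 2: (c) implies (a) when $\beta>0$.} Let $\tau=-\log T$. This function is continuous, eventually strictly increasing and unbounded. By Lemma \ref{reg}, it has dilation rate $\beta$ and $e^{\tau(x)}f(x)=x^{-2+o(1)}$. Choose a generator with
\[
G(u)=\exp\big(\tau(u+\sqrt u)\big)\qquad\text{for large }u.
\]
By Lemma \ref{tools}(ii), for all $\alpha\in\mathbb R$ and $\lambda>0$,
\[
G(\alpha+\lambda x)f(x)=x^{-2+\beta\log\lambda+o(1)}.
\]
So $\lambda^*=1$ and all worst cases are power laws. At $\lambda=1$, the mass is finite for every $\alpha$. The first moment is infinite, because eventually $G(\alpha+x)\ge1/T(x)$ and $xf(x)/T(x)=\tau'(x)$. Lemma \ref{basic}(iv) gives $\kappa^*=\infty$.

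\emph{Step 3: (c) implies (a) when $\beta=0$.} With $\tau$ as before, let $G_0=e^\tau/\tau^2$. This function is eventually strictly increasing and unbounded. Moreover, $xG_0(x)f(x)=\tau'(x)/\tau(x)^2$ is integrable at infinity. By Lemma \ref{reg}, $\log G_0(x)=\tau(x)+o(\log x)$.

Since $\tau$ has dilation rate zero, we can choose $u_n\geq1$ with $u_{n+1}\ge4u_n$ and
\[
\tau(u)-\tau(2^{-n-1}u)\le\frac{\log u}n\qquad\text{for }u\ge u_n.
\]
Let $\rho$ interpolate the values $\rho(u_n)=2^{-n}u_n$ linearly. Then $\rho$ is strictly increasing and unbounded, and $2^{-n-1}\le\rho(u)/u\le2^{-n}$ on $[u_n,u_{n+1}]$. Hence $\rho(u)=o(u)$ and $\tau(\rho(u))=\tau(u)+o(\log u)$.

Choose a generator with $G=G_0\circ\rho$ for large arguments. For each $\lambda$, we have $G(\lambda x)\le G_0(x)$ eventually. So $\lambda^*=\infty$ and $\kappa^*=\infty$. Furthermore, $G(\alpha+\lambda x)f(x)=x^{-2+o(1)}$, so every worst case is a power law with index one.

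\emph{Step 4: The remaining claims.} The claim for $\beta>0$ is Lemma \ref{reg}(ii). For $\beta=0$ and $m$ as stated, choose a generator with $G(u)=u^{-m-1}/f(u)$ for large $u$. By Lemma \ref{reg}(i), $G(\alpha+\lambda x)f(x)=x^{-m-1+o(1)}$ for all $\alpha$ and all $\lambda>0$. Again $\lambda^*=\kappa^*=\infty$.
\epf

\noindent{\sc A counterexample with infinitely many radii.}
Take a density with $\varphi(e^t)=t^2+t\sin t$ for large $t$. The limit \eqref{rate} does not exist for $c=e^\pi$, so (c) fails. The function $u^{-3}/f(u)$ is eventually strictly increasing and unbounded, so it agrees for large $u$ with the function $G$ of some generator. With $t=\log x$ and $s=\log\lambda$,
\[
\log\big(G(\alpha+\lambda x)f(x)\big)=\big(-3+2s+\sin(t+s)-\sin t\big)\,t+O(1).
\]
Taking $s=0$ shows that $\lambda^*\ge1$. For each $n\ge1$, the worst case with multiplier $e^{-2\pi n}$ is a power law with index $2+4\pi n$.

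\pf{Proposition \ref{unique}}
By Lemma \ref{reg}, $f(x)=x^{-1+o(1)}S(x)$ and $\Lambda$ has dilation rate $\beta$. For real $\alpha,m$ and $\lambda>0$, the relation $G(\alpha+\lambda x)f(x)=x^{-m-1+o(1)}$ is therefore equivalent to
\[
\ell(\alpha+\lambda x)=\Lambda(x)-(m+o(1))\log x.
\]
Define $C$ by $\beta\log C=m+\beta\log\lambda$. By Lemma \ref{tools}(ii), the last relation is equivalent to
\begin{equation}\label{star}
\ell(u)=\Lambda(u/C)+o(\log u).
\end{equation}
Thus (a) implies \eqref{star} for some $C>0$. Conversely, \eqref{star} implies that every function \eqref{form} equals $x^{-1-\beta\log(C/\lambda)+o(1)}$. This gives $\lambda^*>0$, statement (b) and the formula for the index. Also, (b) implies (a) because $\kappa^*>0$.

It remains to show that \eqref{star} is equivalent to (c), with the same $C$. Since $0<\beta<\infty$, relation \eqref{star} holds if and only if, for every $\varepsilon\in(0,1)$,
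\[
\Lambda((1-\varepsilon)u/C)\le\ell(u)\le\Lambda((1+\varepsilon)u/C)\qquad\text{for large }u.
\]
Now $\ell(u)=\Lambda(Q(G(u)))$, and $\Lambda$ is eventually strictly increasing. So \eqref{star} is equivalent to $Q(G(u))\sim u/C$, that is, to $F'(y)\sim CQ(y)$.

For fixed $v>1$ we have $\Lambda(Q(vy))-\Lambda(Q(y))=\log v$, whereas $\Lambda(cx)-\Lambda(x)\to\infty$ for every $c>1$. Hence $Q(vy)/Q(y)\to1$, so $Q$ is slowly varying. For slowly varying $Q$ and monotone $F'$, the relations $F'(y)\sim CQ(y)$ and $F(y)\sim CyQ(y)$ are equivalent. This is Karamata's theorem together with the monotone density theorem, see \citet[Proposition 1.5.8 and Theorem 1.7.2]{BGT}. The normalization $F'(1)=0$ does not affect (c), since $Q(y)\to\infty$.
\epf

\subsection{Proofs of Section \ref{appl}}

\pf{Proposition \ref{explicit}}
Put $\omega=\theta\sigma$ and $z=\sqrt{2\log G(u)}$. For large $u$,
\[
u+d=ae^{\omega z}(1+\omega/z),
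\]
where the constant $d$ comes from the normalization $F'(1)=0$. Let $w=\log((u+d)/a)$. Then $\omega z=w-\log(1+\omega/z)$ and $w\sim\omega z$. Squaring gives $\omega^2z^2=w^2-2\omega^2+o(1)$. Hence
\begin{equation}\label{Gexp}
\log G(u)=\frac{(\log(u/a))^2}{2\theta^2\sigma^2}-1+o(1).
\end{equation}
The quantity $b_F$ in \eqref{bF} is therefore $-\infty$ for $\theta<1$ and $+\infty$ for $\theta>1$. The first two claims follow from \eqref{moments}.

Let $\theta=1$ and $t=\log x$. By \eqref{Gexp},
\[
G(\alpha+\lambda x)f(x)\sim\frac{1}{e\sigma\sqrt{2\pi}\,x}
\exp\left(\frac{(t+\log(\lambda/a))^2-(t-\mu)^2}{2\sigma^2}\right)
=K x^{-m-1},
\]
where $m=(\log(a/\lambda)-\mu)/\sigma^2$ and $K>0$ does not depend on $x$. So $\lambda^*=ae^{-\mu-\sigma^2}$. At $\lambda^*$ we have $m=1$, so the mass is finite and the first moment is infinite for every $\alpha$. Lemma \ref{basic}(iv) gives $\kappa^*=\infty$. The remaining claims follow from parts (ii) and (iii) of that lemma.
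\epf

\pf{Proposition \ref{trunc}}
Let $L=G(\alpha+\lambda X)$ and $G(\alpha_1+\lambda_1X)$ be the likelihood ratios of $\eta_\kappa$ and $\eta_{\kappa_1}$. Then $\lambda_1<\lambda$ and
\[
\alpha+\lambda V(\kappa)-\kappa=E[F^*(\alpha+\lambda X)].
\]
If $L'$ lies in the ball and vanishes on $\{X>M\}$, then
\[
\alpha+\lambda E[XL']-\kappa\le E[(\alpha+\lambda X)L'-F(L')]\le E[F^*(\alpha+\lambda X);X\le M].
\]
Hence $\lambda(V(\kappa)-V_M(\kappa))\ge E[F^*(\alpha+\lambda X);X>M]$. For large $x$,
\[
F^*(\alpha+\lambda x)\ge\int_{\alpha_1+\lambda_1x}^{\alpha+\lambda x}G(v)\,dv\ge\frac{\lambda-\lambda_1}2\,x\,G(\alpha_1+\lambda_1x).
\]
This proves the lower bound.

For the upper bound, choose $x_1$ so large that $\nu_1=\nu(\,\cdot\,|X\le x_1)$ has divergence at most $\kappa/2$. Let $M\ge\max(x_1,1)$ be large and put $\varepsilon=\eta_\kappa(X>M)$. Then $\varepsilon\ge S(M)$. Let $\eta'$ be the restriction of $\eta_\kappa$ to $[0,M]$ plus $\varepsilon\nu_1$. Since $L$ is bounded on $\{X\le x_1\}$ and $F(0)<\infty$, convexity gives
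\[
D_F(\eta'|\nu)\le\kappa+K\varepsilon,
\]
with $K$ independent of $M$. For large $M$, the weight $w=2K\varepsilon/\kappa$ is below one. The mixture $(1-w)\eta'+w\nu_1$ then lies in the ball and is concentrated on $[0,M]$. Its mean is at least
\[
V(\kappa)-wV(\kappa)-E_{\eta_\kappa}[X;X>M].
\]
Since $\varepsilon\le E_{\eta_\kappa}[X;X>M]$, the upper bound follows.
\epf

\begin{thebibliography}{99}

\bibitem[Asmussen and Rojas-Nandayapa(2008)]{AR}
Asmussen, S. and L. Rojas-Nandayapa (2008). Asymptotics of sums of lognormal random variables with Gaussian copula. \emph{Statistics \& Probability Letters} 78, 2709--2714.

\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N. H., C. M. Goldie and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Birghila et~al.(2021)]{BAE}
Birghila, C., M. Aigner and S. Engelke (2021). Distributionally robust tail bounds based on Wasserstein distance and $f$-divergence. arXiv:2106.06266.

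\bibitem[Blanchet et~al.(2020)]{BHM}
Blanchet, J., F. He and K. Murthy (2020). On distributionally robust extreme value analysis. \emph{Extremes} 23, 317--347.

\bibitem[Breuer and Csisz\'ar(2016)]{BC}
Breuer, T. and I. Csisz\'ar (2016). Measuring distribution model risk. \emph{Mathematical Finance} 26, 395--411.

\bibitem[Csisz\'ar and Breuer(2015)]{CB}
Csisz\'ar, I. and T. Breuer (2015). Almost worst case distributions in multiple priors models. arXiv:1506.01619.

\bibitem[Deo(2025)]{Deo}
Deo, A. (2025). EVT-based rate-preserving distributional robustness for tail risk functionals. arXiv:2506.16230.

\bibitem[Fr\"ohlich and Williamson(2023)]{FW}
Fr\"ohlich, C. and R. C. Williamson (2023). Tailoring to the tails: Risk measures for fine-grained tail sensitivity. \emph{Transactions on Machine Learning Research}. arXiv:2208.03066.

\bibitem[Hansen and Sargent(2008)]{HS}
Hansen, L. P. and T. J. Sargent (2008). \emph{Robustness}. Princeton University Press.

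\bibitem[Jin et~al.(2024)]{JLHB}
Jin, G., R. J. A. Laeven, D. den Hertog and A. Ben-Tal (2024). Constructing uncertainty sets for robust risk measures: A composition of $\phi$-divergences approach to combat tail uncertainty. arXiv:2412.05234.

\bibitem[Kruse et~al.(2015)]{KSS15}
Kruse, T., J. C. Schneider and N. Schweizer (2015). What's in a ball? Constructing and characterizing uncertainty sets. arXiv:1510.01675.

\bibitem[Kruse et~al.(2019)]{KSS19}
Kruse, T., J. C. Schneider and N. Schweizer (2019). The joint impact of $F$-divergences and reference models on the contents of uncertainty sets. \emph{Operations Research} 67. doi:10.1287/opre.2018.1807.

\bibitem[Kruse et~al.(2021)]{KSS21}
Kruse, T., J. C. Schneider and N. Schweizer (2021). A toolkit for robust risk assessment using $F$-divergences. \emph{Management Science} 67, 6529--6552.

\end{thebibliography}

\end{document}
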